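\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ls}{\lambda_{\mathsf{scan}}}
\newcommand{\lent}{\lambda_{\mathsf{ent}}}
\newcommand{\Te}{T_{\mathsf{ent}}}
\allowdisplaybreaks

\title{Sharp Thresholds and Limiting Risk for\\ the Detection of Many Hidden Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

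\begin{document}
\maketitle

\begin{abstract}
We consider testing whether an $n\times n$ standard Gaussian matrix contains $m$ disjoint $k\times k$ submatrices with mean $\lambda$. Dadon, Huleihel and Bendory located the detection threshold up to a logarithmic factor. We determine it with exact constants for all $2\le k=o(n)$ and all $m\le n/k$. Above an explicit level $\ls$, the scan test has vanishing risk. Below it, the optimal risk is $2\Phi(-\sigma/2)+o(1)$, where $\sigma^2=m^2k^4(e^{\lambda^2}-1)/n^2$, and a linear-time test attains it. For $3\le k\le n^{1/20}$ we also resolve the window around $\ls$, and so obtain the limiting risk at every signal strength. It is the risk of a Gaussian experiment combined with an independent Poisson experiment. The results hold both for uniformly placed submatrices and in the worst case.
\end{abstract}

\section{Introduction}

This paper concerns the detection of many small submatrices with elevated mean in a large noisy matrix. Under the null hypothesis, the $n^2$ observed entries are independent standard normals. Under the alternative, a constant $\lambda>0$ is added on $m$ disjoint $k\times k$ submatrices, whose rows and columns are unknown and need not be consecutive. We ask for the smallest possible sum of the two error probabilities.

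The case $m=1$ is well understood. Butucea and Ingster \cite{BI} found the sharp constant when $k\to\infty$. Non-asymptotic rates and finer risk asymptotics appear in \cite{KC,GM}, and computational barriers in \cite{MW}. The case $k=1$ is the sparse normal means problem of Ingster \cite{Ing} and of Donoho and Jin \cite{DJ}. Kou and Walther \cite{KW} extended its boundary to many blocks with \emph{consecutive} indices, a model that we do not treat.

For growing $m$ and arbitrary indices, Dadon, Huleihel and Bendory \cite[Theorems 1 and 2]{DHB} showed that detection is
\begin{equation}\label{eq:old}
\text{impossible if }\lambda=o\Big(\frac{n}{mk^2}\wedge\frac1{\sqrt k}\Big),\qquad
\text{possible if }\lambda=\omega\Big(\frac{n}{mk^2}\wedge\sqrt{\frac{\log(n/k)}{k}}\Big).
\end{equation}
Later work treats inhomogeneous submatrices up to logarithmic factors \cite{OJBH}, and multiple cliques and hypercliques up to subpolynomial factors \cite{CPR}. The recent preprint \cite{Het} obtains adaptive minimax rates for blocks of different shapes and strengths, up to constants and under packing conditions. It also studies the risk for $m$ equal squares in a critical window, in terms of the normal quantile that we call $\tau$. Our Theorem~\ref{thm:window} may overlap with that analysis when only the scan statistic matters, and we claim no priority for that special case.

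\paragraph{Main contributions.} We replace \eqref{eq:old} by the limiting value of the optimal risk. Put
\begin{equation}\label{eq:par}
M=\binom nk^2,\qquad \ls=\frac{\sqrt{2\log M}-\sqrt{2\log m}}{k},\qquad \sigma=\frac{mk^2}{n}\sqrt{e^{\lambda^2}-1}.
\end{equation}
Table~\ref{tab} lists the results. The only constraint on $m$ is $mk\le n$, the standing assumption of \cite{DHB}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Signal}&\textbf{Block size}&\textbf{Limiting risk}&\textbf{Optimal test}\\\hline
$\lambda\le(1-\epsilon)\ls$&$2\le k=o(n)$&$2\Phi(-\sigma/2)$&entrywise\\\hline
$\lambda=(1+o(1))\ls$&$3\le k\le n^{1/20}$&formula \eqref{eq:window}&entrywise and top block sums\\\hline
$\lambda\ge(1+\epsilon)\ls$&$2\le k=o(n)$&$0$&scan\\\hline
\end{tabular}
\caption{The optimal risk, for every $m\le n/k$ and fixed $\epsilon>0$.}\label{tab}
\end{table}

Neither side of \eqref{eq:old} has the right order in general. For fixed $k$ and $m=\lfloor n/\log n\rfloor$, the two sides are of order $1$ and $\sqrt{\log n}$, while the threshold is $(1+o(1))\sqrt{2\log\log n}$. We also find exactly when the transition is sharp, namely when $m^2k^3(k\wedge\log\frac nk)=o(n^2)$.

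The lower bounds use a truncated second moment, as in \cite{Ing,BI}. The difficulty lies in the dependence among the $m^2$ overlaps between two independent placements. In \cite{DHB} these are treated as negatively associated. The authors of \cite{CPR} avoid that assumption by iterated conditioning, for vertex-disjoint structures. We also condition one block at a time. We then discard a rare set of placements (Lemma~\ref{lem:dec}), which gives the exact limit of the second moment and allows blocks to share rows or columns.

\paragraph{Notation.} We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\xi$ for a standard normal variable, and $\Rightarrow$ for convergence in distribution. Also $a\wedge b=\min(a,b)$ and $x_+=\max(x,0)$. For a set $D$ of entries, $\X(D)=\sum_{(i,j)\in D}\X_{ij}$. Limits are taken as $n\to\infty$, and $c,C$ are positive constants independent of $n$. Throughout,
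\[
\ell=\log(n/k),\qquad \mu=\lambda k,\qquad s=mk^2,\qquad w=e^{\lambda^2}-1,\qquad y=k^2/n,
\]
so that $\sigma^2=m^2y^2w$.

\section{Problem Formulation}

The parameters $k,m,\lambda$ may depend on $n$. We always assume that $2\le k=o(n)$ and $mk\le n$. A \emph{block} is a set $\sS\times\sT\subset[n]^2$ with $|\sS|=|\sT|=k$, so there are $M$ blocks. A \emph{configuration} is a list $\K=(\B_1,\dots,\B_m)$ of pairwise disjoint blocks $\B_a=\sS_a\times\sT_a$. Two of them may share rows or columns, but not both. We also write $\K$ for their union.

\begin{definition}[Submatrix detection]
Let $\N$ be an $n\times n$ matrix of independent standard normals. Let $\pr_0$ be the law of $\N$, and $\pr_\K$ the law of $\N+\lambda\one_\K$. Given $\X$, we test
\[
\mathcal H_0:\X\sim\pr_0\qquad\text{vs.}\qquad\mathcal H_1:\X\sim\pr_1,
\]
where $\pr_1$ is the average of $\pr_\K$ over a uniformly random configuration.
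\end{definition}

The prior in \cite{DHB} is described as uniform over unions, and is analyzed through the list of blocks. The two conventions differ only in the weight of unions with several decompositions; see Remark~\ref{rmk:prior}.

The average and worst-case risks of a test $\mathcal A$ are
\[
\R(\mathcal A)=\pr_0(\mathcal A=1)+\pr_1(\mathcal A=0),\qquad
\R_{\max}(\mathcal A)=\pr_0(\mathcal A=1)+\max_\K\pr_\K(\mathcal A=0).
\]
Their infima over all tests satisfy $\R^\star\le\R^\star_{\max}$. We bound $\R^\star_{\max}$ from above and $\R^\star$ from below, so all conclusions apply to both.

\section{Main Results}

\paragraph{Upper bounds.} Consider the statistics
\[
\Te(\X)=\frac1{n\sqrt w}\sum_{i,j}\big(e^{\lambda\X_{ij}-\lambda^2/2}-1\big),\qquad
T_{\mathsf{scan}}(\X)=\max_{\B}\frac{\X(\B)}k,
\]
and the tests $\mathcal A_{\mathsf{ent}}=\one\{\Te\ge\sigma/2\}$ and $\mathcal A_{\mathsf{scan}}=\one\{T_{\mathsf{scan}}\ge\sqrt{2\log M}\}$. The first statistic comes from the sparse means problem \cite{Ing}. It ignores the block structure, takes $O(n^2)$ operations, and tends to the normalized sum of the entries as $\lambda\to0$. The second is the scan statistic of \cite{BI}. We say that $\lambda$ is \emph{at most critical} if either $\lambda\le(1-\epsilon)\ls$ for a fixed $\epsilon>0$, or $k\ge3$ and $\lambda\le(1+o(1))\ls$.

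\begin{theorem}[Detection upper bounds]\label{thm:upper}\leavevmode
\begin{enumerate}
\item If $\lambda$ is at most critical, then $\R_{\max}(\mathcal A_{\mathsf{ent}})\le2\Phi(-\sigma/2)+o(1)$.
\item If $\lambda\ge(1+\epsilon)\ls$ for a fixed $\epsilon>0$, then $\R_{\max}(\mathcal A_{\mathsf{scan}})\to0$.
\end{enumerate}
\end{theorem}

\paragraph{Lower bounds.} Our main result is that below $\ls$ no test improves on the entrywise one, whatever its running time.

\begin{theorem}[Information-theoretic lower bound]\label{thm:lower}
If $\lambda\le(1-\epsilon)\ls$ for a fixed $\epsilon>0$, then $\R^\star\ge2\Phi(-\sigma/2)-o(1)$. Consequently, both $\R^\star$ and $\R^\star_{\max}$ equal $2\Phi(-\sigma/2)+o(1)$.
\end{theorem}

\paragraph{The critical window.} Define $\tau$ by $\Phi(-\tau)=1/M$, and let
\[
\nu=-m\log\Phi(\tau-\lambda k),\qquad \alpha=\sqrt{\frac{\log m}{\log M}}\le\frac1{\sqrt{2k}}.
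\]
Thus $e^{-\nu}$ is the probability that no planted block has normalized sum above $\tau$. Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)$, independent of $\xi$, and put
\[
\mathsf W_{\alpha,\nu}=\lim_{A\to\infty}e^{-\nu A^\alpha}\prod_{x\in\Pi,\;x\le A}\big(1+\nu\alpha x^{\alpha-1}\big).
\]
This is the almost sure limit of a nonnegative martingale. Infinitely divisible limits of this type were found for independent coordinates in \cite{Ing}.

\begin{theorem}[Risk at every signal strength]\label{thm:window}
Let $3\le k\le n^{1/20}$. If $\sigma\to\infty$ or $\nu\to\infty$, then $\R^\star_{\max}\to0$. If $(\sigma,\nu,\alpha)$ has a finite limit $(\sigma_0,\nu_0,\alpha_0)$, then both $\R^\star$ and $\R^\star_{\max}$ converge to
\begin{equation}\label{eq:window}
\E\Big[1\wedge e^{\sigma_0\xi-\sigma_0^2/2}\,\mathsf W_{\alpha_0,\nu_0}\Big].
\end{equation}
\end{theorem}

If $k\to\infty$ or $m=n^{o(1)}$, then $\alpha_0=0$ and $\mathsf W_{0,\nu_0}=e^{-\nu_0}$. In that case \eqref{eq:window} equals
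\[
\Phi\Big(-\frac{\sigma_0}2-\frac{\nu_0}{\sigma_0}\Big)+e^{-\nu_0}\Phi\Big(-\frac{\sigma_0}2+\frac{\nu_0}{\sigma_0}\Big),
\]
to be read as $e^{-\nu_0}$ when $\sigma_0=0$.

\paragraph{Phase diagrams.} Let $\lent$ be the signal at which $\sigma=1$, and set
\[
\lambda_\star=\lent\wedge\ls=\sqrt{\log\Big(1+\frac{n^2}{m^2k^4}\Big)}\;\wedge\;\frac{\sqrt{2\log M}-\sqrt{2\log m}}k .
\]

\begin{corollary}[Sharp threshold]\label{cor}
Fix $\epsilon\in(0,1)$. If $m^2k^3(k\wedge\ell)=o(n^2)$, then $\R^\star\to1$ for $\lambda\le(1-\epsilon)\lambda_\star$, and $\R^\star_{\max}\to0$ for $\lambda\ge(1+\epsilon)\lambda_\star$. If $m^2k^3(k\wedge\ell)=\Omega(n^2)$, there is no sharp threshold: for every such $\epsilon$, the optimal risk at $\lambda=\epsilon\lambda_\star$ stays away from $0$ and $1$.
\end{corollary}

The boundary takes two different forms.
\begin{enumerate}
\item \emph{Growing blocks.} If $k\to\infty$, then $\ls\sim2\sqrt{\ell/k}$. The single-block constant of \cite{BI} thus persists for every $m$.
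\item \emph{Blocks of fixed size.} Let $m=\lfloor n^\gamma\rfloor$ with $0\le\gamma<1$. Then
\[
\frac{\lambda_\star^2}{\log n}\to
\begin{cases}(2\sqrt k-\sqrt{2\gamma})^2/k^2,&\gamma\le\gamma_k,\\ 2(1-\gamma),&\gamma\ge\gamma_k,\end{cases}
\qquad \gamma_k=\Big(\frac{k^2-k+\sqrt{2k}}{k^2+1}\Big)^2 .
\]
For example, $\gamma_2=16/25$. The first branch is attained by whole blocks and the second by single entries. Both depend on $m$, and the sum test of \cite{DHB} is powerless along both.
\end{enumerate}

\section{Proofs}

It is enough to prove each claim along a subsequence of an arbitrary subsequence. We therefore assume that each of $k$ and $m$ is fixed or tends to infinity, and that $\sigma\to\sigma_0\in[0,\infty]$. For fixed $k$ we also assume that $\log m/\log n\to\gamma\in[0,1]$ and $\lambda^2/\log n\to\theta$. Since $k\ell\le\log\binom nk\le k(\ell+1)$ and $\log m\le\ell$,
\begin{equation}\label{eq:size}
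\big(1-(2k)^{-1/2}\big)\sqrt{2\log M}\le k\ls\le\sqrt{2\log M}=(2+o(1))\sqrt{k\ell}.
\end{equation}
In particular, $\lambda^2\le5\ell/k$ for large $n$ whenever $\lambda$ is at most critical.

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Entrywise test}

\begin{lemma}\label{lem:range}
If $\lambda$ is at most critical and $\sigma_0>0$, then $\lambda^2\le0.73\log n$ and $s\ge n^{0.63}$ for large $n$.
\end{lemma}
\begin{proof}
If $k\to\infty$, then $\lambda^2=o(\log n)$ and $s=\sigma n/\sqrt w\ge n^{1-o(1)}$. For fixed $k$, the condition $\sigma_0>0$ gives $\theta\ge2-2\gamma$. The quantity $(2\sqrt k-\sqrt{2\gamma})/k$ is strictly decreasing in $k\ge2$, so $\theta<(2-\sqrt\gamma)^2/2$. These two inequalities force $\sqrt\gamma>4/5$, and then $\theta<0.72$.
\end{proof}

\begin{lemma}\label{lem:clt}
Under the same assumptions, $\Te(\N)\Rightarrow\xi$. Uniformly in $\K$, the entries of $\K$ contribute $o_P(1)$ to $\Te(\N)$, and $\Te(\N+\lambda\one_\K)=\Te(\N)+\sigma+o_P(\sigma)$.
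\end{lemma}
\begin{proof}
Let $Y_{ij}=e^{\lambda\N_{ij}-\lambda^2/2}$, so that $\E Y^r=e^{r(r-1)\lambda^2/2}$ and $\operatorname{Var}Y=w$. The Lyapunov ratio of order $5/2$ is
\[
n^{-1/2}w^{-5/4}\,\E|Y-1|^{5/2}\le Cn^{-1/2}e^{5\lambda^2/8},
\]
which vanishes by Lemma~\ref{lem:range}. This gives the first claim. The second holds because the contribution is centered and has variance $s/n^2\le k/n$.

After the shift, the entries of $\K$ contribute $\sigma+e^{\lambda^2}\sum_\K(Y_{ij}-1)/(n\sqrt w)$. If $\lambda\le1$, the last term has variance at most $e^2s/n^2\to0$. If $\lambda>1$, its absolute value is at most $2\sigma|\bar Y-1|$, where $\bar Y$ is the average of $Y_{ij}$ over $\K$. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_iV_i|^r\le2\sum_i\E|V_i|^r$ for independent centered $V_i$ and $1\le r\le2$. With Lemma~\ref{lem:range} it gives $\E|\bar Y-1|^{3/2}\le Cs^{-1/2}e^{3\lambda^2/8}\to0$.
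\end{proof}

If $\sigma_0>0$, both errors of $\mathcal A_{\mathsf{ent}}$ tend to $\Phi(-\sigma_0/2)$ by Lemma~\ref{lem:clt}. If $\sigma_0=0$, it suffices to note that the risk is at most $1$, since $\Te$ increases in every entry.

\subsubsection{Scan test}

The Type-I error is at most $M\Phi(-\sqrt{2\log M})\to0$. Under $\pr_\K$, the variables $\X(\B_a)/k$ are independent $\mathcal N(\mu,1)$. Their maximum is
\[
\mu+\sqrt{2\log m}+O_P(1)\ge\sqrt{2\log M}+\epsilon k\ls+O_P(1).
\]
Since $k\ls\to\infty$ by \eqref{eq:size}, the Type-II error vanishes.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Reduction to a second moment}

For a set $D$ of entries let $L_D=e^{\lambda\X(D)-\lambda^2|D|/2}$. We write $\E_0$ for expectation under $\pr_0$ and $\E_\K$ for the average over a uniform configuration. The likelihood ratio is $L=\E_\K L_\K$, and $\R^\star=\E_0[1\wedge L]$. The next lemma is a form of the variance-matching argument behind small subgraph conditioning \cite{Jan}.

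\begin{lemma}\label{lem:match}
Let $\tilde L\ge0$ and $U$ be statistics, with $U\Rightarrow U_0$ under $\pr_0$. Suppose that $\limsup\E_0\tilde L^2\le\E e^{2U_0}+\delta<\infty$, and that
\begin{equation}\label{eq:tilt}
\liminf\E_0[\tilde L\,h(U)]\ge\E[e^{U_0}h(U_0)]
\end{equation}
for all bounded, continuous, nondecreasing $h\ge0$. Then, for every $p\in(0,1]$,
\[
\liminf\E_0[1\wedge p\tilde L]\ge\E[1\wedge pe^{U_0}]-\sqrt\delta.
\]
\end{lemma}
\begin{proof}
Take $h(x)=e^x\wedge C$. Expanding the square gives
\[
\limsup\E_0(\tilde L-h(U))^2\le\delta+\E(e^{U_0}-h(U_0))^2.
\]
Now use that $x\mapsto1\wedge px$ is $1$-Lipschitz, and let $C\to\infty$.
\end{proof}

We may assume that $\sigma_0<\infty$. We will construct $\tilde L$ with
\begin{equation}\label{eq:goal}
0\le\tilde L\le L,\qquad\E_0\tilde L\to1,\qquad\limsup\E_0\tilde L^2\le e^{\sigma_0^2}.
\end{equation}
This suffices. Take $U=\sigma_0\Te-\sigma_0^2/2$ and $U_0=\sigma_0\xi-\sigma_0^2/2$. Then \eqref{eq:tilt} follows from Lemma~\ref{lem:clt} and $\E_0(L-\tilde L)\to0$, and it is trivial if $\sigma_0=0$. Lemma~\ref{lem:match} gives $\liminf\R^\star\ge\E[1\wedge e^{U_0}]=2\Phi(-\sigma_0/2)$.

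Sections~\ref{sec:trunc}--\ref{sec:sum} prove \eqref{eq:goal} when $k\le n^{1/4}$ or $mk=o(n)$. Section~\ref{sec:crowd} treats the remaining case.

\subsubsection{Truncation}\label{sec:trunc}

Fix levels $h_{uv}$ for $1\le u,v\le k$. For a block $\B$, let $\Gamma_\B$ be the event that $\X(D)-\lambda uv\le h_{uv}$ for all $u,v$ and every $u\times v$ submatrix $D\subset\B$. Let $\Gamma_\K=\bigcap_a\Gamma_{\B_a}$. Given two lists $\K,\K'$ of disjoint blocks, of any lengths, put $Z_{ab}=|\sS_a\cap\sS'_b|$ and $R_{ab}=|\sT_a\cap\sT'_b|$. Then
\begin{equation}\label{eq:pair}
\E_0[\one_{\Gamma_\K}L_\K L_{\K'}]\le\prod_{a,b}f(Z_{ab},R_{ab}),\qquad
f(u,v)=e^{\lambda^2uv}\,\Phi\Big(\frac{h_{uv}-\lambda uv}{\sqrt{uv}}\Big),
\end{equation}
with $f=1$ if $uv=0$. Indeed, the left side is $e^{\lambda^2|\K\cap\K'|}$ times the probability of $\Gamma_\K$ when $\X$ has mean $\lambda(\one_\K+\one_{\K'})$. Keep only the constraints on the sets $\B_a\cap\B'_b$. These sets are disjoint, so their constraints are independent, and their entries have mean $2\lambda$.

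In this proof we use the \emph{default levels}
\[
h_{uv}=t_0\sqrt{uv},\qquad t_0^2=2\log m+4k+\sqrt\ell.
\]
They give $\pr_\K(\Gamma_\K^c)\le m4^ke^{-t_0^2/2}\to0$. With $x=\lambda\sqrt{uv}$, they also give
\begin{equation}\label{eq:f}
\log f(u,v)\le x^2-\tfrac12(x-t_0)_+^2\le\tfrac12x^2+xt_0.
\end{equation}

\subsubsection{Decoupling the blocks}

If $Z$ is the overlap of a uniform $k$-subset of $[n]$ with a fixed one, let
\[
\beta_u=\E\binom Zu=\binom ku^2\Big/\binom nu\le\frac{y^u}{u!}.
\]

\begin{lemma}\label{lem:dec}
If $k\le n^{1/4}$, put $\kappa=(1-k^3/n)^{-1}$. Otherwise assume $mk=o(n)$ and put $\kappa=n/(n-mk)$. Given $c_{uv}\ge0$ for $1\le u,v\le k$, define
\[
g(z,r)=1+\sum_{u,v}\binom zu\binom rvc_{uv},\qquad\Lambda(x)=\sum_{u,v}c_{uv}\,x^{2(u+v)}\beta_u\beta_v.
\]
There is a function $G$ of the configuration $\K'$ such that
\begin{gather}
\E_\K\prod_{a,b}g(Z_{ab},R_{ab})\le G(\K')^m,\qquad\E_{\K'}G(\K')\le(1+\Lambda(\kappa))^m,\label{eq:G1}\\
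G(\K')\ge\E\prod_bg(|\sS\cap\sS_b'|,|\sT\cap\sT_b'|)\ge1+m\Lambda(1),\label{eq:G2}
\end{gather}
where $\sS\times\sT$ is a uniform block. Suppose in addition that $m^2\Lambda(1)$ and $m^2\Lambda(\kappa)$ tend to the same $\zeta<\infty$, and that $\zeta=0$ or $m\to\infty$. Then $G^m\le e^\zeta+o(1)$ uniformly on a set $\cG$ of configurations of probability $1-o(1)$.
\end{lemma}
\begin{proof}
We first show that for all $I,I'\subset[n]$,
\begin{equation}\label{eq:spread}
\pr\big(I\subset\sS_a,\ I'\subset\sT_a\mid(\B_b)_{b\ne a}\big)\le\kappa^{|I|+|I'|}\,\pr(I\subset\sS,\ I'\subset\sT).
\end{equation}
Given the other blocks, $\B_a$ is uniform among the blocks that avoid them. A uniform block meets them with probability at most $mk^4/n^2\le k^3/n$. This proves \eqref{eq:spread} for the first choice of $\kappa$. For the second, condition also on $\sT_a$. Then $\sS_a$ is a uniform $k$-subset of a set of at least $n-mk+k$ rows, so it contains $I$ with probability at most $\kappa^{|I|}\pr(I\subset\sS)$. The same bound holds for $\sT_a$ given $\sS_a$, and hence without conditioning on $\sS_a$. Multiplying the two bounds gives \eqref{eq:spread}.

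Let $g_\kappa$ be $g$ with $c_{uv}$ replaced by $c_{uv}\kappa^{u+v}$, and define
\[
G(\K')=\E\prod_bg_\kappa(|\sS\cap\sS_b'|,|\sT\cap\sT_b'|).
\]
For fixed $a$, expand $\prod_bg(Z_{ab},R_{ab})$ over the choices of $I_b\subset\sS_b'$ and $I_b'\subset\sT_b'$. This is a nonnegative combination of the indicators of the events $\{\bigcup_bI_b\subset\sS_a,\ \bigcup_bI_b'\subset\sT_a\}$. By \eqref{eq:spread} and $|\bigcup_bI_b|\le\sum_b|I_b|$, its conditional mean given the other blocks of $\K$ is at most $G(\K')$. Removing the factors $a=m,\dots,1$ in turn proves the first bound in \eqref{eq:G1}.

For the second bound, fix $\sS\times\sT$ and remove the factors $b=m,\dots,1$ in the same way. Each has conditional mean at most $1+\Lambda(\kappa)$. The bounds \eqref{eq:G2} follow from $g_\kappa\ge g\ge1$ and $\prod(1+x_b)\ge1+\sum x_b$ for $x_b\ge0$.

Finally, $m(G-1)-m^2\Lambda(1)$ is nonnegative, and its mean is at most $m(e^{m\Lambda(\kappa)}-1)-m^2\Lambda(1)=o(1)$. Markov's inequality and $G^m\le e^{m(G-1)}$ give the last claim.
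\end{proof}

\subsubsection{Summing over overlaps}\label{sec:sum}

Let $k_0=1$ if $k$ is fixed, and $k_0=\lfloor k/50\rfloor$ if $k\to\infty$. Call $(u,v)$ \emph{small} if $u,v\le k_0$, and \emph{large} otherwise. For large pairs let $c_{uv}=f(u,v)$. For small pairs let $c_{uv}=\sum_Dw^{|D|}$, where $D$ runs over the subsets of $[u]\times[v]$ that meet every row and every column.

Then $g\ge f$. For a large argument $(z,r)$, use $g(z,r)\ge c_{zr}$. For a small one, $g(z,r)=(1+w)^{zr}=e^{\lambda^2zr}$. Write
\[
\Theta_{uv}=m^2c_{uv}\kappa^{2(u+v)}\beta_u\beta_v\le m^2c_{uv}\frac{\tilde y^{u+v}}{u!\,v!},\qquad\tilde y=\kappa^2y.
\]
We have $c_{11}=w$, so the $(1,1)$ terms of $m^2\Lambda(1)$ and $m^2\Lambda(\kappa)$ both tend to $\sigma_0^2$. We now bound the other terms.

\emph{(i) Fixed $k$.} Here $t_0^2/\log n\to2\gamma$. Put $d=(u+v)/2\ge\sqrt{uv}$. The first bound in \eqref{eq:f} increases with $x$, so $\Theta_{uv}\le n^{H(d)+o(1)}$ for $(u,v)\neq(1,1)$, where
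\[
H(d)=2\gamma-2d+\theta d^2-\tfrac12\big(d\sqrt\theta-\sqrt{2\gamma}\big)_+^2.
\]
The function $H$ is convex, and strictly convex if $\theta>0$. Since $\sigma$ is bounded, $H(1)\le2\gamma-2+\theta\le0$. If $k\sqrt\theta\ge\sqrt{2\gamma}$, then $H(k)=\frac12(k\sqrt\theta+\sqrt{2\gamma})^2-2k$, which is negative because $\lambda\le(1-\epsilon)\ls$. Otherwise $H(k)<4\gamma-2k\le0$. Hence $H<0$ on $(1,k]$, and all terms other than $\Theta_{11}$ vanish.

\emph{(ii) Large pairs, $k\to\infty$.} By \eqref{eq:size} and $uv\le k(u+v)/2$, for large $n$,
\begin{equation}\label{eq:gap}
\lambda^2uv\le2(1-\epsilon)\ell(u+v).
\end{equation}
Also $\tilde y^u/u!\le e^{-u\ell+\kappa^2k}$, and $\log m$, $k$ and $\mu t_0$ are all $o(k\ell)$. Thus \eqref{eq:f} gives
\[
\Theta_{uv}\le e^{-\epsilon\ell(u+v)+o(k\ell)}\le e^{-\epsilon k\ell/50+o(k\ell)}.
\]
There are at most $k^2$ such terms, so their sum vanishes.

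\emph{(iii) Small pairs, $k\to\infty$ and $k\le n^{1/4}$.} We have $\lambda^2k_0\le\ell/10$. For $u+v\ge3$, this gives $\lambda^2uv\le(u+v)\ell/20\le\frac3{20}(u+v-2)\log n$. Since $c_{uv}\le e^{\lambda^2uv}-1\le uvwe^{\lambda^2uv}$,
\[
\Theta_{uv}\le\kappa^4\sigma^2\big(\tilde y\,n^{3/20}\big)^{u+v-2}.
\]
As $\tilde y\le2n^{-1/2}$, these terms sum to $O(n^{-7/20})$.

\emph{(iv) Small pairs, $k>n^{1/4}$.} Now $\lambda\to0$. By symmetry take $u\ge v$. Every row of $D$ is nonempty, so $c_{uv}\le(e^{\lambda^2v}-1)^u\le(\lambda^2ve^{\lambda^2v})^u$. Using $u!\ge(v/e)^u$,
\[
\Theta_{uv}\le m^2r_n^{u-v}\,\frac{(e\lambda^2\tilde y^2e^{\lambda^2v})^v}{v!},\qquad
r_n=e\lambda^2\tilde ye^{\lambda^2k_0}\le C\ell e^{-9\ell/10}\to0.
\]
The convex function $\lambda^2v-\frac12\log v$ is $o(1)$ at $v=1$. At $v=k_0$ it is at most $\ell/10-\frac18\log n+O(1)<0$. Hence $e^{\lambda^2v}\le2\sqrt v$ for all $v\le k_0$. Since $\lambda^2y^2\le\sigma^2/m^2$,
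\begin{equation}\label{eq:dom}
\Theta_{uv}\le m^2r_n^{u-v}\,\frac{(C\sigma^2m^{-2}\sqrt v)^v}{v!}.
\end{equation}
The terms with $u\ne v$ therefore sum to $O(r_n)$, and those with $u=v\ge2$ sum to $O(\sigma^4/m^2)$.

\medskip
If $m\to\infty$ or $\sigma_0=0$, these estimates show that the last part of Lemma~\ref{lem:dec} applies with $\zeta=\sigma_0^2$.

Suppose instead that $m$ is fixed and $\sigma_0>0$. Lemma~\ref{lem:range} gives $k>n^{1/4}$, so $\lambda\to0$, $\lambda^2y^2\to\sigma_0^2/m^2$ and $y\to\infty$. For fixed $v$ we have $c_{vv}\sim v!\,w^v$, because the smallest admissible sets $D$ are the perfect matchings. Dominated convergence with \eqref{eq:dom} gives $\limsup\Lambda(\kappa)\le e^{\sigma_0^2/m^2}-1$. Thus $\limsup\E G\le e^{\sigma_0^2/m}$.

On the other hand, each overlap in \eqref{eq:G2} is hypergeometric with mean $y=o(k)$ and variance at most $y$. It therefore equals $y(1+o_P(1))$, and is at most $k_0$ with probability $1-o(1)$. Hence $G\ge e^{\sigma_0^2/m}-o(1)$ uniformly. Markov's inequality again gives $G^m\le e^{\sigma_0^2}+o(1)$ on a set $\cG$ of probability $1-o(1)$.

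In both cases put $\tilde L=\E_\K[\one\{\K\in\cG\}\one_{\Gamma_\K}L_\K]$. Then $\E_0\tilde L\to1$, and \eqref{eq:pair} and \eqref{eq:G1} give $\E_0\tilde L^2\le\max_\cG G^m$. This proves \eqref{eq:goal}.

\begin{rmk}\label{rmk:prior}\normalfont
When $mk=o(n)$, Theorem~\ref{thm:lower} also holds for the uniform prior on unions. That prior weights a list by $1/\mathsf d(\K)$, where $\mathsf d$ counts the ordered decompositions of the union. If $\K_0$ is the union of all blocks but $\B$, then $\mathsf d(\K_0\cup\B)\ge m\,\mathsf d(\K_0)$. Equality holds if $\B$ has a row and a column that $\K_0$ does not touch, since only $\B$ can cover their common entry. Under the uniform prior on lists, this fails with conditional probability at most $2mk/(n-mk)$. So \eqref{eq:spread} persists with some $\kappa\to1$, and the argument above used no other property of the prior.
\end{rmk}

\subsubsection{Crowded configurations}\label{sec:crowd}

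It remains to treat $k>n^{1/4}$ and $mk\ge cn$. Here $m\to\infty$ and $\lambda^2\le w\le C/k^2$. Let $\cG$ be the set of configurations in which every row and every column belongs to at most $k/\sqrt{\log n}$ blocks.

\begin{lemma}\label{lem:mult}
In this regime, $\pr(\K\in\cG)\to1$.
\end{lemma}
\begin{proof}
We may assume that $m>k/\sqrt{\log n}$, so that $k^2\le n\sqrt{\log n}$. By symmetry it suffices to consider rows. We show that many rows are unused, and then use them in a switching argument.

Let $\pr'$ be the law of $m$ independent uniform blocks. The prior is $\pr'$ conditioned on the blocks being disjoint. Put $\psi(d)=\binom{n-kd}k/\binom nk$. The $\pr'$-probability that all the row sets are disjoint is
\[
\pi_0=\prod_{a=1}^m\psi(a-1)\le e^{-k^2m(m-1)/(2n)}\le e^{-cn}.
\]
Let $\bar q$ be the probability that two independent column sets meet, so $1-\bar q\ge e^{-3k^2/n}=n^{-o(1)}$. Let $d_a$ count the $b<a$ with $\sT_b\cap\sT_a\ne\emptyset$. Given the column sets, the blocks are disjoint with probability at least $\prod_a\psi(d_a)$. The function $\psi$ is log-concave on $[0,m-1]$ and $\psi(0)=1$, so $\psi(d_a)\ge\psi(a-1)^{d_a/(a-1)}$ for $a\ge2$. Since $\E'd_a=\bar q(a-1)$, Jensen's inequality gives $\pr'(\text{disjoint})\ge\pi_0^{\bar q}$.

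Next, list the $mk$ chosen rows in order. Choosing the positions and values of the repeats shows that $\pr'(mk-|\bigcup_a\sS_a|=j)\le n^{2j}\pi_0$. The number of unused rows is at least $mk-|\bigcup_a\sS_a|$. Under the prior, it is therefore below $n^{0.9}$ with probability at most $e^{O(n^{0.9}\log n)}\pi_0^{1-\bar q}\to0$.

Now fix a row $i$ and an integer $d$ with $k/\sqrt{\log n}<d\le m\le n^{3/4}$. Consider a configuration with at least $n^{0.9}$ unused rows in which exactly $d$ blocks contain $i$. Replace $i$ in these blocks by $d$ distinct unused rows. This can be done in at least $(n^{0.9}/2)^d$ ways, and the result is a configuration. The result and the set of $d$ new rows determine both the original configuration and the replacement. Hence the original event has probability at most
\[
\binom nd(n^{0.9}/2)^{-d}\le(2en^{0.1}/d)^d\le2^{-d}.
\]
A union bound over $i$ and $d$ completes the proof.
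\end{proof}

We also need a bound for permutation statistics, in the spirit of \cite{Cha}. Let $0\le A_{ij}\le\Delta$, let $\pi$ be a uniform permutation of $[n]$, and put $Q=\sum_iA_{i\pi(i)}$. Then
\begin{equation}\label{eq:perm}
\E e^{zQ}\le\exp\big(ze^{2z\Delta}\,\E Q\big),\qquad z\ge0.
\end{equation}
Indeed, a uniform permutation conditioned on $\pi(i)=j$ is obtained from an unconditioned one by at most one transposition, which raises $Q$ by at most $2\Delta$. Thus $\E[Qe^{zQ}]\le e^{2z\Delta}\,\E Q\;\E e^{zQ}$, and \eqref{eq:perm} follows by integration.

Put $\tilde L=\E_\K[\one\{\K\in\cG\}L_\K]$, so that $\E_0\tilde L^2=\E[\one\{\K,\K'\in\cG\}e^{\lambda^2|\K\cap\K'|}]$. By invariance, we may apply independent uniform permutations to the rows and columns of $\K'$. On $\cG$, each row or column has at most $\Delta=k^2/\sqrt{\log n}$ planted entries, and $\lambda^2\Delta\to0$.

Given the row permutation $\pi$, the overlap is a statistic of the column permutation of the form above. Its conditional mean is $\sum_iD_iD'_{\pi(i)}/n$, where $D_i$ and $D_i'$ count the planted entries in row $i$. This is again of the form above, with entries at most $\Delta$ and mean $s^2/n^2$. Two applications of \eqref{eq:perm} give
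\[
\E_0\tilde L^2\le\exp\big((1+o(1))\lambda^2s^2/n^2\big)\le e^{\sigma_0^2+o(1)}.
\]
With Lemma~\ref{lem:mult}, this proves \eqref{eq:goal} and Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:window}}

\subsubsection{Reductions}

For a block $\B$ let $P_\B=M\Phi(-\X(\B)/k)$. Under $\pr_0$, it is uniform on $(0,M)$. Define $\tau_x$ by $\Phi(-\tau_x)=x/M$. For fixed $x>0$, Mills' ratio gives $\tau_x=\tau-(\log x+o(1))/\tau$. For a planted block, $P_\B$ has distribution function $F(x)=\Phi(\mu-\tau_x)$. This function is concave, since $F'(x)=e^{\mu\tau_x-\mu^2/2}/M$. Note that $e^{-\nu}=(1-F(1))^m$. Fix $\eta\in(0,1)$.

Suppose that $\nu\to\infty$. Along a subsequence, $mF(1)\to\infty$ or $F(1)\to1$. In the first case use $F(\eta)\ge\eta F(1)$, and in the second use $\tau_\eta-\tau\to0$. Either way $(1-F(\eta))^m\to0$. Rejecting when some $P_\B\le\eta$ then has risk at most $\eta+o(1)$, and $\eta$ is arbitrary.

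Now let $\nu\to\nu_0<\infty$ and $\alpha\to\alpha_0$. The analysis of the scan test shows that $\lambda\le(1+o(1))\ls$, so $\lambda$ is at most critical. Theorem~\ref{thm:upper} settles the case $\sigma_0=\infty$. If $\lambda\le(1-\epsilon)\ls$, then $\nu_0=0$ and Theorem~\ref{thm:lower} applies. We may therefore assume that $\sigma_0<\infty$ and $\lambda\sim\ls$.

Put $t=\tau_\eta-\mu$, so that $t/\tau\to\alpha_0$. Since $\nu$ is bounded, along a subsequence either $t$ and $m$ are both bounded, or $t\to\infty$. In the second case Mills' ratio gives $mF(x)\to\nu_0x^{\alpha_0}$ for every $x>0$. In both cases,
\begin{equation}\label{eq:p}
(1-F(\eta))^m\to p:=e^{-\nu_0\eta^{\alpha_0}},\qquad\frac{m\phi(t)}\tau\to\alpha_0\nu_0\eta^{\alpha_0}.
\end{equation}

\subsubsection{The test}

Fix $A>1$. Let $\rho(x)=\nu_0\alpha_0x^{\alpha_0-1}$ and $J(x)=\log(1+\rho(x))\one\{\eta<x\le A\}$. Let $V=\sum_\B J(P_\B)$, the sum being over all blocks, and put
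\[
U=\sigma_0\Te-\frac{\sigma_0^2}2+V-\int_\eta^A\rho,\qquad
U_0=\sigma_0\xi-\frac{\sigma_0^2}2+\sum_{x\in\Pi}J(x)-\int_\eta^A\rho.
\]
Then $\E e^{U_0}=1$ and $\E e^{2U_0}=\exp(\sigma_0^2+\int_\eta^A\rho^2)$. Let $U_1$ have the law of $U_0$ tilted by $e^{U_0}$. The tilt shifts $\xi$ by $\sigma_0$, and adds to $\Pi$ an independent Poisson process of intensity $\rho$ on $(\eta,A]$. Let $\mathcal E_\K$ be the event that $P_{\B_a}>\eta$ for all $a$.

\begin{lemma}\label{lem:poisson}
Under $\pr_0$, $U\Rightarrow U_0$. Under $\pr_\K(\cdot\mid\mathcal E_\K)$, for any sequence of configurations, $U$ is bounded below by a variable that converges in distribution to $U_1$.
\end{lemma}
\begin{proof}
If $\alpha_0=0$, then $V=0$ and Lemma~\ref{lem:clt} applies. So let $\alpha_0>0$, in which case $k$ is fixed and $m,\lambda\to\infty$. If $\sigma_0=0$, omit $\Te$ in what follows. We use two facts about $\pr_0$.

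First, the expected number of pairs of distinct intersecting blocks with $P_\B,P_{\B'}\le A$ vanishes. There are $O(n^{4k-u-v})$ pairs with a $u\times v$ intersection. Considering $\X(\B)+\X(\B')$ shows that each has probability at most $\exp(-\tau_A^2/(1+uv/k^2))$. Here $\tau_A^2\sim4k\log n$. With $z=(u+v)/(2k)\in(0,1)$, the limiting exponent of $n$ is at most
\[
2k\Big(2-z-\frac2{1+z^2}\Big)=-\frac{2kz(1-z)^2}{1+z^2}<0.
\]
Second, given $P_\B\in(\eta,A]$, the entries of $\B$ are $\tau/k+O_P(1)$. Since $e^{\lambda x-\lambda^2/2}/\sqrt w\le Ce^{x^2/4}$, they contribute at most $n^{1/k-1+o_P(1)}$ to $\Te$ in absolute value.

Fix $r\in\mathbb R$, and let $\varphi_n(z)=\E_0e^{\mathrm ir\Te+\mathrm izV}$. In the term of $\varphi_n'(z)$ indexed by $\B$, delete the entries of $\B$ from $\Te$, and delete from $V$ the other blocks that meet $\B$. By the two facts, the total error is $o(1)$. The remaining sums are independent of $P_\B$, and unconditionally they differ from $(\Te,V)$ by $o_P(1)$. Hence, uniformly in $z$,
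\[
\varphi_n'(z)=\varphi_n(z)\int\mathrm iJ(x)e^{\mathrm izJ(x)}\,dx+o(1).
\]
Since $\varphi_n(0)\to e^{-r^2/2}$, we get $\varphi_n(z)\to\exp(-r^2/2+\int(e^{\mathrm izJ}-1))$. This proves the first claim.

For the second, write $\X=\N+\lambda\one_\K$. Let $T^\circ$ and $V^\circ$ be the parts of $\Te$ and $V$ that come from entries and blocks disjoint from $\K$. The fraction of blocks meeting $\K$ is at most $k^3/n$, so $(T^\circ,V^\circ)=(\Te(\N),V(\N))+o_P(1)$. This pair is independent of the entries in $\K$. By Lemma~\ref{lem:clt}, $\Te(\X)=T^\circ+\sigma_0+o_P(1)$. This remains true given $\mathcal E_\K$, whose probability tends to $p>0$. Finally $V(\X)\ge V^\circ+\sum_aJ(P_{\B_a})$, because $J\ge0$. Given $\mathcal E_\K$, the values $P_{\B_a}$ are independent, and those in $(\eta,A]$ converge to a Poisson process of intensity $\rho$.
\end{proof}

Reject if some $P_\B\le\eta$ or if $pe^U>1$. Unless $\sigma_0=\nu_0=0$, the variable $pe^{U_0}$ has no atom at $1$. So Lemma~\ref{lem:poisson} and \eqref{eq:p} give
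\begin{equation}\label{eq:up}
\limsup\R^\star_{\max}\le\eta+\pr(pe^{U_0}>1)+p\,\pr(pe^{U_1}\le1)=\eta+\E[1\wedge pe^{U_0}].
\end{equation}
If $\sigma_0=\nu_0=0$, this bound is trivial.

\subsubsection{The matching lower bound}

We change some of the truncation levels. Set $h_{kk}=kt$, so that the constraint on the whole block is $P_\B\ge\eta$. If $k\to\infty$, call $(u,v)$ \emph{nearly full} when $j=2k-u-v$ lies in $[1,k/10]$. For these pairs set
\[
h_{uv}=kt+\sqrt{\tfrac2{19}\,jd\log n},\qquad d=k^2-uv\in[0.975jk,\,jk].
\]
All other levels keep their default values. Let $q$ be the probability of $\Gamma_\B$ for a planted block.

Suppose that a nearly full $D\subset\B$ violates its constraint while $\B$ satisfies its own. Then $\N(D)>kt$ and $\N(\B\setminus D)<-\sqrt{2jd\log n/19}$, and these two events are independent. The first has probability $O(1/m)$: it is at most $\Phi(-t)$ if $t\ge0$, and $m$ is bounded otherwise. The second has probability at most $n^{-j/19}$. There are at most $(2k)^j$ such sets $D$, and $\sum_{j\ge1}(2kn^{-1/19})^j\to0$. The default constraints also fail with probability $o(1/m)$. Thus $q=1-F(\eta)-o(1/m)$. It follows that
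\[
q^m\to p,\qquad q^{-2}=1+O(1/m),\qquad\pr_\K(\mathcal E_\K\setminus\Gamma_\K)\to0.
\]

Let $\tilde L_\K=\prod_aq^{-1}\one_{\Gamma_{\B_a}}L_{\B_a}$, which is the density of $\pr_\K(\cdot\mid\Gamma_\K)$. In $\E_0[\tilde L_\K\tilde L_{\K'}]$, a block that misses the other configuration integrates to one. In each list, the number of remaining blocks is at most the number of nonempty sets $\B_a\cap\B_b'$. Applying \eqref{eq:pair} to the remaining blocks gives $\E_0[\tilde L_\K\tilde L_{\K'}]\le\prod_{a,b}g(Z_{ab},R_{ab})$, where $g$ now has the coefficients
\[
c_{11}=q^{-2}e^{\lambda^2}-1,\qquad c_{uv}=q^{-2}f(u,v)\quad\text{for }(u,v)\ne(1,1).
\]
Here $\kappa^{4k}\to1$, so it suffices to evaluate the terms $m^2c_{uv}\beta_u\beta_v$ of $m^2\Lambda(1)$.

\emph{Single entries.} The term is $\sigma^2+O(\sigma^2/m+my^2)$. It tends to $\sigma_0^2$, since $my^2\le k^3/n$ and since $\sigma_0>0$ implies $m\to\infty$ by Lemma~\ref{lem:range}.

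\emph{Whole blocks.} We have $1/M=\Phi(-\mu-t)/\eta$ and $e^{\mu^2}\phi(\mu+t)\phi(\mu-t)=\phi(t)^2$. Also $\mu-t\sim(1-2\alpha_0)\tau$, with $\alpha_0\le6^{-1/2}$. Mills' ratio and \eqref{eq:p} give
\[
\frac{m^2}Me^{\mu^2}\Phi(t-\mu)\sim\frac{(m\phi(t)/\tau)^2}{\eta(1-2\alpha_0)}\to\chi:=\int_\eta^\infty\rho^2.
\]
The factor $q^{-2}$ does not change this limit, since $\chi>0$ implies $m\to\infty$.

\emph{Other pairs, fixed $k$.} In estimate (i) of Section~\ref{sec:sum}, we now have $H(1)\le0$, $H(k)\le0$ and $\theta>0$. Strict convexity gives $H<0$ on $(1,k)$, so these terms vanish.

\emph{Other pairs that are not nearly full, $k\to\infty$.} For small pairs, $c_{uv}\le Ce^{\lambda^2uv}\le Ckwe^{\lambda^2uv}$, so estimate (iii) gives a total of $O(kn^{-7/20})=o(1)$. The remaining large pairs have $u+v<1.9k$. Since $\lambda^2k\sim4\ell$ and $uv\le(u+v)^2/4$, they satisfy \eqref{eq:gap} with $\epsilon=1/25$. Estimate (ii) then applies.

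\emph{Nearly full pairs.} Use Chernoff's bound in \eqref{eq:pair} with parameter $\lambda'=(\mu-t)/k\sim\lambda$. Since $\lambda^2-\lambda\lambda'+\lambda'^2/2\ge\lambda^2/2$,
\begin{align*}
\log f(u,v)&\le uv\big(\lambda^2-\lambda\lambda'+\tfrac12\lambda'^2\big)+\lambda'h_{uv}\\
&\le\tfrac12\tau_\eta^2-t^2-\tfrac12\lambda^2d+\lambda'\sqrt{\tfrac2{19}\,jd\log n}\\
&\le\tfrac12\tau_\eta^2-t^2-(1.85-0.65)\,j\log n.
\end{align*}
The last step uses $\lambda^2k\sim4\ell$ and $0.95\log n\le\ell\le\log n$. Next, $\beta_{k-i}\le(kn)^i/\binom nk$, so $\beta_u\beta_v\le n^{1.05j}/M$. We have $e^{\tau_\eta^2/2}=O(M)$. Also $m^2e^{-t^2}=O(\log n)$: this is clear if $t^2\ge2\log m$, and otherwise it follows from $m\Phi(-t)=O(1)$. These terms therefore sum to at most $C\log n\sum_{j\ge1}(j+1)n^{-0.15j}\to0$.

\medskip
Lemma~\ref{lem:dec} thus applies with $\zeta=\sigma_0^2+\chi$. For the resulting set $\cG$, put $\tilde L=\E_\K[\one\{\K\in\cG\}\tilde L_\K]$. Then $L\ge q^m\tilde L$ and $\limsup\E_0\tilde L^2\le e^{\sigma_0^2+\chi}$. Lemma~\ref{lem:poisson} gives \eqref{eq:tilt}. By Lemma~\ref{lem:match},
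\begin{equation}\label{eq:low}
\liminf\R^\star\ge\E[1\wedge pe^{U_0}]-\big(e^{\sigma_0^2+\chi}-\E e^{2U_0}\big)^{1/2}.
\end{equation}
Let $A\to\infty$. The last term vanishes. On the event $\Pi\cap(0,\eta]=\emptyset$, which has probability $e^{-\eta}$, the variable $pe^{U_0}$ converges to $e^{\sigma_0\xi-\sigma_0^2/2}\mathsf W_{\alpha_0,\nu_0}$. Letting $\eta\to0$ in \eqref{eq:up} and \eqref{eq:low} proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}

Note that $\sigma^2=(e^{\lambda^2}-1)/(e^{\lent^2}-1)$. Under the first hypothesis, along a subsequence either $\lent\to\infty$ or $\ls=o(\lent)$. In both cases $\lambda\le(1-\epsilon)\lambda_\star$ gives $\sigma\to0$, and Theorem~\ref{thm:lower} applies.

Now let $\lambda\ge(1+\epsilon)\lambda_\star$. If $\ls\le(1+\epsilon/2)\lambda_\star$, the scan test succeeds. Otherwise $\lambda_\star=\lent\to\infty$. The entrywise test tuned to $(1+\epsilon/4)\lent$ then has vanishing risk at that signal by Theorem~\ref{thm:upper}, and its power increases with the signal.

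Under the second hypothesis, $\lent=O(1)$ and $\lent=O(\ls)$. At $\lambda=\epsilon\lambda_\star$ we thus have $c\le\sigma\le1$, and Theorem~\ref{thm:lower} applies.\qed

\section{Conclusions and future work}

We determined the limiting risk of detecting $m\le n/k$ hidden submatrices, outside a $1\pm o(1)$ window for all $2\le k=o(n)$, and inside it for $3\le k\le n^{1/20}$. In these ranges an optimal test needs only single entries and whole blocks. Submatrices of intermediate size add no information in the limit.

The window for $k=2$ and for $k>n^{1/20}$ is not covered here. The exponent $1/20$ was not optimized, but for large $k$ we expect blocks close to a planted one to shift the centering $\tau$. Our optimal tests also use the values of the parameters, and it would be useful to know when the same risk is attainable without them.

\end{document}
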